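# EXACT CONVERGENCE EXPONENTS FOR THE IDENTIFICATION OF A SMOOTH DIFFUSION COEFFICIENT WITHOUT SOURCE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for the energy least squares identification of $a$ in $-\nabla\cdot(a\nabla u)=f$ are usually derived from a source condition. We study when that condition holds and what the rate is without it. We consider the homogeneous Dirichlet problem in dimension $d=2$ or $3$, with a smooth domain, a smooth coefficient, a smooth positive $f$, and noise of size $\delta$ in $H_0^1$. Under a weak Morse–Smale condition on the exact state, both questions are decided by a number $r\in[1,d]$ computed from its Hessians at the critical points. The source condition holds for all smooth subgradients if and only if $r>2$. For $L^2$ regularization with a smooth prior guess, the error is at most $\delta^{r/(r+2)-o(1)}$. If $r\ne2$ and the guess avoids a proper closed affine subspace, no parameter choice improves this exponent in the worst case. With no assumption on the critical points, every convex regularizer with a smooth subgradient yields the Bregman rate $\delta^{2/3-o(1)}$, and $2/3$ is best possible in this generality.

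**Keywords.** Bregman distance; Energy least-squares; Gradient flow; Parameter identification; Source condition.

## 1. INTRODUCTION

Material properties often enter a model as coefficients of a partial differential equation and have to be inferred from a noisy measurement of its solution. The standard example, which describes both heat conduction and groundwater flow, is the recovery of $a$ from $u=u(a)$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Let $\bar a$ be the true coefficient, let $\bar u=u(\bar a)$, and let the data satisfy $\|z_\delta-\bar u\|_{H_0^1}\le\delta$. The regularized energy least squares (ELS) method computes a solution $a_{\kappa,\delta}$ of

$$\min_{a\in A}\ \frac12\int_\Omega a\,|\nabla(u(a)-z_\delta)|^2+\kappa R(a), \tag{1.2}$$

where $A=\{a\in L^\infty(\Omega):c_1\le a\le c_2\}$ with $0<c_1<c_2$, and $R$ is a convex regularizer. Problem (1.2) is convex; see Knowles [16] and Gockenbach and Khan [8].

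The theory of convergence rates for nonlinear problems goes back to Engl, Kunisch, and Neubauer [5]. They obtained the rate $\sqrt\delta$ for quadratic regularizers from a source condition and a smallness condition. Burger and Osher [3] and Resmerita and Scherzer [21] treated convex regularizers through the Bregman distance. For diffusion coefficients, the smallness condition was removed by Engl and Zou [6] in a parabolic setting, and by Hào and Quyen [11, 12] for the ELS method with $L^2$ and total variation regularizers. Hào, Khan, and Reich then removed it for abstract variational problems. For (1.2), their result reads as follows.

**Theorem 1.1.** [10] *Let $\bar a$ be an $R$-minimizing solution, and suppose that*

$$s=Du(\bar a)^*w^*\quad\text{for some } s\in\partial R(\bar a)\text{ and } w^*\in H^{-1}(\Omega). \tag{1.3}$$

*Then, for $\kappa\sim\delta$, the Bregman distance $D_{R,s}(a_{\kappa,\delta},\bar a)$ is $O(\delta)$.*

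The remaining hypothesis (1.3) is often read as a smoothness requirement, but smoothness does not ensure it. It asks for a solution of a transport equation along $\nabla\bar u$, whose characteristics have long been used to study identifiability [22, 25]. By integrating along them, Nickl and Paternain [20] showed in planar examples that the analogous range condition for $L^2$ data fails for certain smooth functions.

Source conditions are avoided by the stability estimates of Bonito, Cohen, DeVore, Petrova, and Welper [1] and the error analysis of Jin and Zhou [15]. These works control the $L^2$ error under a stronger Sobolev bound or penalty. They do not cover the $L^2$ regularizer, nor do they determine the rate in the Bregman distance.

Our aim is to find the rate that (1.2) actually has when $\Omega$, $\bar a$, $f>0$, and $s$ are smooth. At a critical point $\xi$ of $\bar u$, let $\lambda_\xi$ be the largest eigenvalue of $H_\xi=-D^2\bar u(\xi)$, and let $\Lambda_\xi$ be the sum of its positive eigenvalues. Under the nondegeneracy condition $(\mathbb C_2)$ of Section 2, put

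$$r=\min_\xi\ \Lambda_\xi/\lambda_\xi\ \in[1,d]. \tag{1.4}$$

We prove the following, where "generic" means outside a proper closed subspace of $C^\infty(\overline\Omega)$.

- If $r>2$, then every smooth $s$ has the form (1.3). If $r\le2$, then a generic $s$ does not (Theorem 3.1).
- For the $L^2$ regularizer, the error is at most $\delta^{r/(r+2)-o(1)}$. For $r\neq2$ and generic $s$, this worst-case exponent is exact, whatever rule is used to select $\kappa$ (Theorem 4.2).
- For the $H^m$ regularizer, with a prior guess that is correct near $\partial\Omega$, the exact exponent is $(r+2m)/(r+4m+2)$, provided that $\bar u$ has one critical point, $r<2$, and $s$ is generic. It is below $1/2$ for every $m$ (Theorem 4.2).
- For any convex $R$ and $r\le2$, the Bregman distance is at most $\delta^{2r/(r+2)-o(1)}$. Without $(\mathbb C_2)$, the same holds with $r=1$ (Theorem 4.1).

For instance, $L^2$ regularization with a wrong constant guess recovers $\bar a\equiv1$, for $f\equiv1$, with exponent $5/13$ on an ellipse of axis ratio two, and with exponent $3/5$ on a three-dimensional ball.

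The upper bounds use approximate source elements, in the spirit of Hofmann [14]. The lower bounds play the role of Neubauer's converse results for linear problems [19]. The main new step is to compute the exact Sobolev regularity of the solution of the transport equation. For related analysis of Morse–Smale gradient flows on anisotropic spaces, see [4].

## 2. OPTIMIZATION FORMULATION FOR THE INVERSE PROBLEM

Let $V=H_0^1(\Omega)$, $\|v\|_V=\|\nabla v\|_2$, and $\|v\|_a^2=\int a|\nabla v|^2$. The ELS functional is $J(a)=\frac12\|u(a)-z_\delta\|_a^2$. We always assume:

$(\mathbb C_1)$: $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded smooth domain, and $f,\bar a\in C^\infty(\overline\Omega)$ satisfy $f>0$ and $c_1<\bar a<c_2$ on $\overline\Omega$.

Then $\bar u\in C^\infty(\overline\Omega)$ is positive in $\Omega$, and $\nabla\bar u$ points strictly inward on $\partial\Omega$ by Hopf's lemma. The *index* of a critical point $\xi$ is the number of positive eigenvalues of $H_\xi$. It is at least one, since $\operatorname{tr}H_\xi=f(\xi)/\bar a(\xi)$. The second assumption is used only where stated:

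$(\mathbb C_2)$: The critical points of $\bar u$ are nondegenerate, and the index strictly increases along every orbit of $\nabla\bar u$ that joins two of them.

This is weaker than the Morse–Smale property [23]. **If $(\mathbb C_2)$ holds, $r$ is given by (1.4). Otherwise we set $r=1$.** We write $\gamma=r/2$.

The regularizer $R:A\to(-\infty,\infty]$ is convex and finite at $\bar a$, and has a subgradient $s\in C^\infty(\overline\Omega)$ there:

$$D_{R,s}(a,\bar a):=R(a)-R(\bar a)-\int s\,(a-\bar a)\ge0\quad\text{for all }a\in A.$$

The main examples are

$$R_m(a)=\tfrac12\|a-\hat a\|_{H^m}^2,\qquad s=\sum_{|\alpha|\le m}(-1)^{|\alpha|}\partial^{2\alpha}(\bar a-\hat a),\qquad m=0,1,2,\dots, \tag{2.1}$$

where $\hat a\in C^\infty(\overline\Omega)$, and $\hat a=\bar a$ near $\partial\Omega$ if $m\ge1$. Here $D_{R,s}(a,\bar a)=\frac12\|a-\bar a\|_{H^m}^2$. Problem (1.2) then has a unique solution, because

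$$J(a)=\sup_{v\in V}\int\Big(fv-a\nabla z_\delta\cdot\nabla v-\tfrac a2|\nabla v|^2\Big)$$

is convex and weak* lower semicontinuous. Another example is total variation with known boundary values, $R(a)=\mathrm{TV}(a)+\int_{\partial\Omega}|a-\bar a|$. If $\nabla\bar a\ne0$ on $\overline\Omega$, it has the subgradient $s=-\nabla\cdot(\nabla\bar a/|\nabla\bar a|)$.

Put $Xv=\nabla\bar u\cdot\nabla v$ and $Lv=-\nabla\cdot(\bar a\nabla v)$. For $a\in A$, we write $e=a-\bar a$ and $U=u(a)-\bar u$. Subtracting the two variational equations gives the identity on which [10] rests:

$$\int a\nabla U\cdot\nabla v=-\int e\,Xv\quad\text{for all }v\in V. \tag{2.2}$$

Its linearization shows that the range condition in (1.3) is equivalent to

$$Xv=s\quad\text{for some }v\in V. \tag{2.3}$$

For a minimizer $a=a_{\kappa,\delta}$, comparison with $\bar a$ yields

$$\tfrac{c_1}4\|U\|_V^2\le c_2\|z_\delta-\bar u\|_V^2+\kappa\big(R(\bar a)-R(a)\big). \tag{2.4}$$

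We place $\overline\Omega$ in a large flat torus and extend $\bar u$ smoothly so that it is negative outside $\overline\Omega$. Critical points will still mean those in $\Omega$. Let $\varphi_t$ be the flow of $\nabla\bar u$, let $\psi_t=\varphi_{-t}$, and let $\Omega_t=\varphi_t(\Omega)\subset\Omega$ for $t\ge0$. On $\Omega$, the logarithmic time derivative of $\bar a(\varphi_t)\det D\varphi_t$ is $-(f/\bar a)(\varphi_t)$. Hence, for some $c_0>0$,

$$0<\det D\varphi_t\le C\mathrm e^{-c_0t}\ \text{ on }\Omega,\qquad |\Omega_t|\le C\mathrm e^{-c_0t}. \tag{2.5}$$

In particular, the time $\tau(x)$ at which $\psi_tx$ leaves $\Omega$ belongs to $L^p(\Omega)$ for all $p<\infty$. For bounded $s$ and $g$, define

$$w_s(x)=\int_0^{\tau(x)}s(\psi_tx)\,dt,\qquad Kg(x)=-\int_0^\infty g(\varphi_tx)\det D\varphi_t(x)\,dt.$$

We call $w=w_s$ the *source element*. It satisfies $Xw=s$ in the sense of distributions.

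**Lemma 2.1.** *The following statements hold.*

(a) *$\|Kg\|_p\le C\|g\|_p$ for $p=2,\infty$. If $\bar u$ has only one critical point and it is nondegenerate, then $\|Kg\|_{H^m}\le C_m\|g\|_{H^m}$ for smooth $g$.*

(b) *Condition (2.3) holds if and only if $w\in V$.*

(c) *Let $k\in C^\infty(\overline\Omega)\cap V$, with $\|Lk\|_\infty$ sufficiently small. Then $b=\bar a+KLk$ belongs to $A$, and*

$$\int s\,(b-\bar a)=-\int w\,Lk,\qquad \|u(b)-\bar u-k\|_V\le C\|Lk\|_2\|\nabla k\|_\infty. \tag{2.6}$$

*Proof.* (a) By (2.5) and a change of variables, the integrand defining $Kg$ has $L^p$ norm at most $C\mathrm e^{-c_0(1-1/p)t}\|g\|_p$.

If the only critical point is a nondegenerate maximum, then after a fixed time all orbits from $\overline\Omega$ lie in a ball on which $D^2\bar u\le-c<0$. The variational equations give $|D^j\varphi_t|\le C_j\mathrm e^{-ct}$ for $j\ge1$. Thus the spatial derivatives of $\log\det D\varphi_t=\int_0^t\Delta\bar u(\varphi_{t'})\,dt'$ are uniformly bounded, and the preceding estimate applies to each derivative of the integrand.

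(b) A change of variables gives $\int s\,Kg=-\int w_s\,g$. Since $w_{Xv}=v$ for $v\in C_c^\infty(\Omega)$, density yields

$$\int Kg\,Xv=-\int gv\quad\text{for all }v\in V. \tag{2.7}$$

If $Xv=s$, then $\int gv=\int gw$ for all bounded $g$, so $v=w$. The converse follows from $Xw=s$.

(c) Admissibility follows from (a), and the first identity was just proved. By (2.2) and (2.7),

$$\int b\,\nabla(u(b)-\bar u-k)\cdot\nabla v=-\int(b-\bar a)\nabla k\cdot\nabla v.$$

Take $v=u(b)-\bar u-k$. □

We also need some facts about the flow near a critical point. Part (c) below is a special case of the Bowen–Ruelle volume lemma [2].

**Lemma 2.2.** *Let $\xi$ be a nondegenerate critical point, let $\omega$ be a unit eigenvector of $H_\xi$ for $\lambda_\xi$, and let $B_\rho=B_\rho(\xi)$ be the closed ball. There is $C_0$ such that, for all small $\rho$:*

(a) *An orbit segment $x(t)$ with both end points in $B_\rho$ stays in $B_{C_0\rho}$, and $\int|x(t)-\xi|\,dt\le C_0\rho$.*

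(b) *If $\psi_tx$ and $\psi_t(x+\ell\omega)$ lie in $B_\rho$ for $0\le t\le T$, then $|\ell|\,\mathrm e^{\lambda_\xi T}\le4\rho$.*

(c) *The measure of $E_T(\xi,\rho)=\{x:\psi_tx\in B_\rho\text{ for }0\le t\le T\}$ lies between two positive multiples of $\mathrm e^{-\Lambda_\xi T}$, uniformly in $T\ge0$.*

*Proof.* (a) Put $F=\bar u-\bar u(\xi)$. Near $\xi$, we have $|F|^{1/2}+|x-\xi|\le C|\nabla\bar u|$. So $\operatorname{sgn}(F)|F|^{1/2}$ increases along $\varphi_t$ at a rate of at least $c|\nabla\bar u|$. On the segment, $|F|\le C\rho^2$ by monotonicity. Its length is therefore at most $C\rho$, and both claims follow.

(b) Differences of backward orbits in $B_\rho$, and tangent vectors along them, solve equations of the form

$$\dot y=(H_\xi+Q(t))y,\qquad \sup|Q|+\int|Q|\,dt\le C\rho.$$

Gronwall's inequality gives $|y(T)-\mathrm e^{TH_\xi}y(0)|\le(\mathrm e^{C\rho}-1)\mathrm e^{\lambda_\xi T}|y(0)|$. For $y(0)=\ell\omega$, we obtain $2\rho\ge|y(T)|\ge\frac12|\ell|\mathrm e^{\lambda_\xi T}$.

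(c) Split $x-\xi=(x^+,x^-)$ along the positive and negative eigenspaces of $H_\xi$. The equation above preserves the cone $|y^-|\le|y^+|$. Hence $x^+\mapsto(\psi_Tx)^+$ is injective on each slice $x^-=\mathrm{const}$ of $E_T$. The logarithmic time derivative of its Jacobian is $\Lambda_\xi+O(|Q|)$, so the Jacobian is comparable to $\mathrm e^{\Lambda_\xi T}$.

The image of the slice lies in the ball of radius $\rho$. If $|x^-|\le\rho/4$, it contains the ball of radius $\rho/4$. Indeed, the variation of constants formula with $x^-(0)$ and $x^+(T)$ prescribed is a contraction on $C([0,T];B_\rho)$, since the nonlinearity is $O(\rho^2)$ with Lipschitz constant $O(\rho)$. Fubini's theorem completes the proof. □

## 3. THE SOURCE ELEMENT AND THE SOURCE CONDITION

The function $w$ is smooth in a collar $\{0\le\bar u\le c\}$. Multiplying it by a cutoff function of $\bar u$, we write $w=w^0+w^1$, where $w^0\in C^\infty(\overline\Omega)\cap V$ and $w^1$ has compact support in $\Omega$. Then $w^1=w_{s^1}$ with $s^1=s-Xw^0\in C_c^\infty(\Omega)$. We extend $w^1$ and $s^1$ by zero, and denote the Bessel potential spaces by $H^{t,p}$.

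**Proposition 3.1.** *We have $w^1\in H^{t,p}(\mathbb R^d)$ whenever $1<p<\infty$ and $0\le t<r/p$.*

*Proof.* Write $w^1=\sum_{n\ge0}v_n$, where $v_n=\int_n^{n+1}s^1\circ\psi_t\,dt$. The functions $v_n$ are smooth, uniformly bounded, and vanish outside $\Omega_n$. Let $\Delta_y^3$ denote the third difference with step $y$. We claim that for $0<\beta<r$ there is $c>0$ such that

$$\|\Delta_y^3v_n\|_1\le C|y|^\beta\mathrm e^{-cn}\quad\text{for small }|y|. \tag{3.1}$$

Since $\|\Delta_y^3v_n\|_p^p\le C\|\Delta_y^3v_n\|_1$, summation then puts $w^1$ in the Besov space $B^{\beta/p}_{p,\infty}$, which proves the proposition.

*Case $r=1$.* We use the theorem of Yomdin [26] in the form given by Kozlovski [17]. For a $C^\infty$ self-map $\Psi$ of a compact Riemannian manifold, the topological entropy equals

$$\lim_{n\to\infty}\frac1n\log\int\|(D\Psi^n)^\wedge\|,$$

where $\wedge$ denotes the induced map on the full exterior algebra.

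Every invariant measure of $\psi_1$ is carried by its fixed points, because $\bar u$ strictly decreases along all other orbits. By the variational principle, $\psi_1$ has zero entropy. Consequently, $\|\nabla v_n\|_1\le C\int|D\psi_n|\le C_\eta\mathrm e^{\eta n}$ for every $\eta>0$. With (2.5), this gives

$$\|\Delta_y^3v_n\|_1\le C\min\{|y|\mathrm e^{\eta n},\mathrm e^{-c_0n}\}\le C|y|^\beta\mathrm e^{(\beta\eta-(1-\beta)c_0)n}.$$

A small $\eta$ yields (3.1).

*Case $r>1$.* Fix a small $\eta>0$. Let $\mu(x)$ be $\eta$ plus the positive part of the largest eigenvalue of $-D^2\bar u(x)$. This function is Lipschitz. Set

$$G_t(x)=\exp\int_0^t\mu(\psi_{t'}x)\,dt'.$$

We have $|D\psi_t|\le G_t$. For $j=2,3$, the variational equations give successively $\frac d{dt}|D^j\psi_t|\le(\mu-\eta)|D^j\psi_t|+CG_t^j$, and so $|D^j\psi_t|\le CG_t^j$.

Next, the distance $\ell(t)$ between $\psi_tx$ and $\psi_tx'$ satisfies $\dot\ell\le(\mu(\psi_tx)-\eta+C\ell)\ell$. If $|x-x'|G_{n+1}(x)$ is below a small constant, a continuity argument gives $\ell(t)\le\ell(0)G_t(x)\mathrm e^{-\eta t/2}$ for $t\le n+1$. Thus $\int_0^{n+1}\ell\,dt\le C$, and $G_{n+1}(x')\le CG_{n+1}(x)$. It follows that

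$$|\Delta_y^3v_n(x)|\le C\min\{1,(|y|G_n(x+iy))^3\},\qquad i=0,1,2,3.$$

The left side vanishes unless one of these four points is in $\Omega_n$. As $\beta<3$, it remains to prove

$$\int_{\Omega_n}G_n^\beta\le C\mathrm e^{-cn}. \tag{3.2}$$

Since $r>1$, there is no critical point of index one. All saddles therefore have index two, and by $(\mathbb C_2)$ no orbit joins two of them. Take disjoint balls of small radius $\rho$ about the critical points. Those about maxima are invariant under $\varphi_t$ for $t\ge0$.

For small $\rho$, no orbit meets the balls of two different saddles. Otherwise, a sequence of orbits would pass arbitrarily close to a saddle $\xi$ and later to a saddle $\xi'\ne\xi$. Their exit points from a fixed small ball about $\xi$ would accumulate on an orbit issuing from $\xi$. That orbit tends to a maximum. So the nearby orbits are trapped at that maximum before they can approach $\xi'$, a contradiction.

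An orbit spends only a bounded time in the part of $\Omega$ outside the balls, since $|\nabla\bar u|$ is bounded below there. By Lemma 2.2(a), for every $x\in\Omega_n$ there are thus a maximum $\xi_1$, a saddle $\xi_2$, and integers $n_1,n_2,j\ge0$ such that

$$x\in E_{n_1}(\xi_1,\rho),\qquad \psi_jx\in E_{n_2}(\xi_2,C_0\rho),$$

$$0\le j-n_1\le C,\qquad n-C\le n_1+n_2\le n.$$

A membership condition is omitted when the corresponding $n_i$ is zero. This covers $\Omega_n$ by $O(n+1)$ sets. On each of them, Lemma 2.2(a) gives

$$\det D\psi_j\ge c\,\mathrm e^{\Lambda_{\xi_1}n_1},\qquad G_n\le C\mathrm e^{\lambda_{\xi_1}n_1+\lambda_{\xi_2}n_2+\eta n}.$$

By Lemma 2.2(c), the set has measure at most $C\mathrm e^{-\Lambda_{\xi_1}n_1-\Lambda_{\xi_2}n_2}$. Since $\Lambda_\xi\ge r\lambda_\xi$, its contribution to (3.2) is at most

$$C\exp\big(\beta\eta n-(r-\beta)\,n\min_\xi\lambda_\xi\big).$$

A small $\eta$ proves (3.2). □

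The next result shows that this regularity is optimal, at every scale.

**Proposition 3.2.** *Assume $(\mathbb C_2)$. There is a proper closed subspace $N$ of $C^\infty(\overline\Omega)$ with the following property. For each $s\notin N$ there is $c>0$ such that, for all small $\varepsilon$,*

$$|\{|w-v|\ge c\}|\ge c\,\varepsilon^r\quad\text{whenever }\operatorname{Lip}v\le c/\varepsilon. \tag{3.3}$$

*If a saddle $\xi$ attains the minimum in (1.4), one can take $N=\{s:s(\xi)=0\}$. If $\xi$ is the only critical point, $N$ consists of those $s$ for which*

$$s(\xi)=0\quad\text{and}\quad\int_0^\infty s(\varphi_tx)\,dt\ \text{ is independent of }x\in\partial\Omega, \tag{3.4}$$

*and $w\in C^\infty(\overline\Omega)\cap V$ for these $s$.*

*Proof.* Let $\xi$ attain the minimum in (1.4), and write $\varepsilon=\mathrm e^{-\lambda_\xi T}$, so that $\mathrm e^{-\Lambda_\xi T}=\varepsilon^r$. It suffices to find constants $M,c'>0$ such that, in a fixed bi-Lipschitz chart about $\xi$,

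$$|w(x+M\varepsilon\omega)-w(x)|\ge c'\quad\text{on a set of measure at least }c'\varepsilon^r. \tag{3.5}$$

Indeed, if $\varepsilon\operatorname{Lip}v$ is small, then $|w-v|\ge c'/3$ at one of these two points.

*Suppose that $\xi$ is a saddle and $s(\xi)\ne0$.* Then $\xi$ has the least index among the critical points, namely one if $r=1$ and two if $r>1$. By $(\mathbb C_2)$, every nonconstant orbit tending to $\xi$ comes from $\partial\Omega$.

Let $\tau_\xi(x)$ be the time at which $\psi_tx$ first leaves $B_\rho(\xi)$. As $x\to\xi$, the exit points accumulate only on orbits tending to $\xi$. Near these accumulation points, $\tau$ is finite and continuous. So $\tau-\tau_\xi$ is essentially bounded on some smaller ball $B_{2\rho'}(\xi)$. By Lemma 2.2(a),

$$w=s(\xi)\,\tau_\xi+O(1)\quad\text{a.e. on }B_{2\rho'}(\xi).$$

For $x\in E_T(\xi,\rho')$, we have $\tau_\xi(x)\ge T$. For $M>4\rho$ and small $\varepsilon$, Lemma 2.2(b) gives

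$$\tau_\xi(x+M\varepsilon\omega)\le T-\lambda_\xi^{-1}\log\frac M{4\rho}.$$

A large $M$ and Lemma 2.2(c) now give (3.5).

*Suppose that $\xi$ is a maximum.* By Hartman's theorem [13], a smooth flow is $C^1$-conjugate to its linearization near a hyperbolic sink. So there is a $C^1$ chart $\Theta$ on a ball $B$ about $0$ with $\varphi_t\Theta(y)=\Theta(\mathrm e^{-tH_\xi}y)$ for $t\ge0$. Put

$$k(x)=\int_0^\infty\big(s(\varphi_tx)-s(\xi)\big)\,dt,\qquad W=(w+k)\circ\Theta.$$

The function $k$ is smooth near $\xi$, and

$$W(\mathrm e^{-tH_\xi}y)=W(y)+s(\xi)\,t. \tag{3.6}$$

Let $N$ be the set of $s$ for which $\partial_\omega W=0$ in $\mathcal D'(B)$. It is a closed subspace, since $s\mapsto W\in L^1(B)$ is linear and continuous.

If $s\notin N$, then $|W(y+M\omega)-W(y)|$ is bounded away from zero on a set $E$ of positive measure, for some $M>0$. By (3.6), the same bound holds for the step $M\varepsilon\omega$ on $\mathrm e^{-TH_\xi}E$, which has measure $\varepsilon^r|E|$. The increment of $k\circ\Theta$ is $O(\varepsilon)$, so (3.5) follows.

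Now let $s\in N$, and suppose that $W$ is continuous off the origin. Let $y'$ be the component of $y$ orthogonal to $\omega$, and fix a small $\ell>0$. For $y'\ne0$ and $t\to\infty$,

$$W(\mathrm e^{-tH_\xi}y)=W(\ell\omega+\mathrm e^{-tH_\xi}y')\to W(\ell\omega).$$

By (3.6), $s(\xi)=0$ and $W$ is constant.

The continuity assumption holds if $s$ is supported in $\Theta(B)$, because backward orbits that leave this set do not return. Taking such an $s$ with $s(\xi)=1$ shows that $N$ is proper.

The assumption also holds for every $s$ if $\xi$ is the only critical point. In that case $k\in C^\infty(\overline\Omega)$. For $s\in N$, the function $w+k$ is constant along orbits and constant near $\xi$, which gives (3.4). Conversely, (3.4) implies $w=\mathrm{const}-k$, so $s\in N$ and $w\in C^\infty(\overline\Omega)\cap V$. □

We fix this subspace $N$ from now on.

**Theorem 3.1.** *Assume $(\mathbb C_1)$ and $(\mathbb C_2)$, and let $s\in C^\infty(\overline\Omega)$.*

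(a) *If $r>2$, the source condition (2.3) holds.*

(b) *If $r\le2$, it fails for every $s\notin N$. If moreover $\bar u$ has only one critical point, it is equivalent to (3.4).*

*Proof.* For $r>2$, Proposition 3.1 gives $w\in V$.

Let $r\le2$ and $w\in V$. By Lipschitz truncation [7, Section 6.6.3], there are functions $v$ with $\operatorname{Lip}v\le c/\varepsilon$ and $|\{v\ne w\}|=o(\varepsilon^2)$. This excludes (3.3), so $s\in N$. Lemma 2.1(b) and the last part of Proposition 3.2 finish the proof. □

**Remark 3.1.** The inequality $r>2$ means that $d=3$, that $\bar u$ has no saddle, and that the Hessian eigenvalues at the maximum satisfy the strict triangle inequality in absolute value.

We conclude this section by constructing approximate source elements and test functions. We write $F\lessapprox G$, or $G\gtrapprox F$, if for every $\eta'>0$ we have $F\le C_{\eta'}\varepsilon^{-\eta'}G$ for all small $\varepsilon$. The constants never depend on $\varepsilon$, $\delta$, $\kappa$, $z_\delta$, or $a\in A$.

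We use two standard facts [24, Chapter VI]. An operator with symbol in $S^t=S^t_{1,0}$ maps $H^{t+t',p}$ to $H^{t',p}$ for $1<p<\infty$. Its commutator with a first-order differential operator with $C_c^\infty$ coefficients again has symbol in $S^t$. Both statements are uniform for bounded families of symbols.

Let $\vartheta\in C_c^\infty(\mathbb R^d)$ be real, even, and equal to one near $0$, and let $S_\varepsilon$ be the Fourier multiplier with symbol $\vartheta(\varepsilon\,\cdot)$. Choose $\chi\in C_c^\infty(\Omega;[0,1])$ equal to one near $\operatorname{supp}w^1$. Set

$$w_\varepsilon=w^0+\chi S_\varepsilon w^1\in C^\infty(\overline\Omega)\cap V.$$

**Lemma 3.1.** *For integers $j,m\ge0$ and $1<p\le\infty$,*

$$\|w_\varepsilon\|_{W^{j,p}}\lessapprox1+\varepsilon^{r/p-j},\qquad\|w-w_\varepsilon\|_2\lessapprox\varepsilon^\gamma,$$

$$\|s-Xw_\varepsilon\|_1\lessapprox\varepsilon^{2\gamma},\qquad\|s-Xw_\varepsilon\|_{H^m(\Omega)^*}\lessapprox\varepsilon^{m+\gamma}.$$

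*Proof.* The first line follows from Proposition 3.1 and Bernstein's inequalities. For $p=\infty$, we use that $w^1$ lies in every $L^{p'}$ with $p'<\infty$.

Put $Yv=X(\chi v)$. Since $Yw^1=s^1$,

$$s-Xw_\varepsilon=Y(1-S_\varepsilon)w^1=(1-S_\varepsilon)s^1+[Y,1-S_\varepsilon]w^1.$$

The first term decays faster than any power of $\varepsilon$. For $t\ge0$, the symbols of $\varepsilon^{-t}(1-S_\varepsilon)$ are bounded in $S^t$. So the second term is $O(\varepsilon^t)$ in $L^p$ for $t<r/p$, and $O(\varepsilon^{m+t})$ in $H^{-m}(\mathbb R^d)$ for $t<\gamma$. The sum is supported in $\operatorname{supp}\chi$. This gives the last estimate and, on letting $p\downarrow1$, the $L^1$ estimate. □

**Lemma 3.2.** *Assume $(\mathbb C_2)$ and $s\notin N$. There are $q_\varepsilon\in C_c^\infty(\Omega)$ such that, for $j\ge0$ and $1<p\le\infty$,*

$$\|q_\varepsilon\|_{W^{j,p}}\lessapprox\varepsilon^{2-j+r/p},\qquad\|Xq_\varepsilon\|_2\lessapprox\varepsilon^{2+\gamma},$$

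$$\int w\,Lq_\varepsilon\gtrapprox\varepsilon^{2\gamma},\qquad\|q_\varepsilon\|_V\gtrapprox\varepsilon^{1+\gamma}.$$

*Proof.* We have $\operatorname{Lip}w_\varepsilon\lessapprox\varepsilon^{-1}$. Applying (3.3) at the scale $\varepsilon^{1+\eta}$, with $\eta>0$ arbitrary, gives

$$\|(1-S_\varepsilon)w^1\|_2\ge\|w-w_\varepsilon\|_2\gtrapprox\varepsilon^\gamma.$$

Put $P_\ell=S_{\ell/2}-S_\ell$. Then $(1-S_\varepsilon)w^1$ is the sum of $P_\ell w^1$ over $\ell=2^{-i}\varepsilon$, $i\ge0$, and $\|P_\ell w^1\|_2\le C_t\ell^t$ for every $t<\gamma$. The terms with $\ell<\varepsilon^2$ are negligible, and there are $O(|\log\varepsilon|)$ others. Hence $\|P_\ell w^1\|_2\gtrapprox\varepsilon^\gamma$ for some $\ell=\ell(\varepsilon)\le\varepsilon$. The upper bound forces $\ell=\varepsilon^{1+o(1)}$. Define

$$M_\ell=(-\Delta)^{-1}P_\ell^2,\qquad v=M_\ell w^1,\qquad q_\varepsilon=\chi v/\bar a.$$

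The symbols of $\ell^{-2-t}M_\ell$ are bounded in $S^t$ for every real $t$. Together with Bernstein's inequality for $p=\infty$, this gives the first estimate.

For the second, let $Yg=X(\chi g/\bar a)$. Then $Xq_\varepsilon=M_\ell Yw^1+[Y,M_\ell]w^1$, and $Yw^1=s^1/\bar a+w^1X(1/\bar a)$ lies in $H^t$ for all $t<\gamma$. Both terms are therefore $O(\ell^{2+t})$ in $L^2$.

Near $\operatorname{supp}w^1$, we have $Lq_\varepsilon=-\Delta v+\nabla\cdot(\chi v\nabla\log\bar a)$. Thus, for $t<\gamma$,

$$\int wLq_\varepsilon=\|P_\ell w^1\|_2^2+O\big(\|w^1\|_{H^t}\|v\|_{H^{1-t}}\big)+\int q_\varepsilon Lw^0.$$

The last two terms are $O(\ell^{1+2t}+\ell^{2+t})$. Since $\gamma<2$, they are negligible for $t$ close to $\gamma$. This proves the third estimate.

Finally, the frequency localization of $v$ gives

$$\|P_\ell w^1\|_2^2=-\int w^1\Delta v\le C\|v\|_{H^{2-t}}\le C\ell^{t-1}\|\nabla v\|_2,$$

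so $\|\nabla v\|_2\gtrapprox\varepsilon^{1+\gamma}$. The kernel of $M_\ell$ is a rescaled Schwartz function. Hence $(1-\chi)v$ decays in $H^1$ faster than any power of $\ell$, and the fourth estimate follows. □

## 4. EXACT CONVERGENCE RATES FOR THE INVERSE PROBLEM

In the statements below, $o(1)$ refers to $\delta\to0$ and is uniform over the data $z_\delta\in V$ with $\|z_\delta-\bar u\|_V\le\delta$. We begin with general regularizers. Only $r\le2$ needs attention, since for $r>2$ Theorem 3.1 supplies the source condition, and (2.2) and (2.4) give the Bregman rate $O(\delta)$ as in [10].

**Theorem 4.1.** *Assume $(\mathbb C_1)$ and $r\le2$, where $r=1$ if $(\mathbb C_2)$ fails. Let $s\in C^\infty(\overline\Omega)$.*

(a) *We have*

$$\sup\Big\{\Big|\int s\,(a-\bar a)\Big|:\ a\in A,\ \|u(a)-\bar u\|_V\le\delta\Big\}\le\delta^{\frac{2r}{r+2}-o(1)}.$$

*If $(\mathbb C_2)$ holds and $s\notin N$, the supremum equals $\delta^{\frac{2r}{r+2}+o(1)}$.*

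(b) *Let $R$ be convex with subgradient $s$ at $\bar a$. For $\kappa=\delta^{4/(r+2)}$, every solution of (1.2) satisfies*

$$D_{R,s}(a_{\kappa,\delta},\bar a)\le\delta^{\frac{2r}{r+2}-o(1)},\qquad\|u(a_{\kappa,\delta})-z_\delta\|_V\le\delta^{1-o(1)}.$$

*Proof.* By (2.2),

$$\int se=\int(s-Xw_\varepsilon)e-\int a\nabla U\cdot\nabla w_\varepsilon.$$

Since $|e|\le c_2$ and $\gamma\le1$, Lemma 3.1 gives, for every $a\in A$ and every fixed $m\ge0$,

$$\Big|\int se\Big|\lessapprox\min\big\{\varepsilon^{2\gamma},\ \varepsilon^{m+\gamma}\|e\|_{H^m}\big\}+\varepsilon^{\gamma-1}\|U\|_V. \tag{4.1}$$

Define $\varepsilon$ by $\delta=\varepsilon^{1+\gamma}$. Then $\varepsilon^{2\gamma}=\delta^{2r/(r+2)}$, and the upper bound in (a) follows.

For the lower bound, fix $\eta>0$ and apply Lemma 2.1(c) with $k=\varepsilon^\eta q_\varepsilon$. For small $\varepsilon$, Lemma 3.2 gives $b\in A$, $\|u(b)-\bar u\|_V\le\delta$, and $|\int s(b-\bar a)|\gtrapprox\varepsilon^{2\gamma+\eta}$.

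In (b), we have $\kappa=\varepsilon^2$. By (2.4) and (4.1),

$$\|U\|_V^2+\kappa D_{R,s}(a_{\kappa,\delta},\bar a)\le C\delta^2+C\kappa\Big|\int se\Big|\lessapprox\delta^2+\delta\|U\|_V.$$

Young's inequality completes the proof. □

To go beyond the rate $\sqrt\delta$, we compare the minimizer with a shifted coefficient. Shifted competitors and dual arguments are familiar from [18] and [9]. For the ELS functional they lead to an exact identity, so no smallness condition arises.

**Lemma 4.1.** *Let $R=R_0$, fix $\eta>0$, and let $\kappa\le\varepsilon^{2+4\eta}$. Suppose that $z_\delta=\bar u+\theta q_\varepsilon+z'$ with $\|z'\|_V\le\varepsilon^{1+\gamma}$. Here either $\theta=0$, or $\theta=\varepsilon^\eta$ and the assumptions of Lemma 3.2 hold. Then $a=a_{\kappa,\delta}$ satisfies*

$$\|u(a)-z_\delta-\kappa w_\varepsilon\|_V+\sqrt\kappa\,\|e\|_2\lessapprox\|z'\|_V+\sqrt\kappa\,\varepsilon^\gamma+\theta^2\varepsilon^{1+\gamma}.$$

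*Proof.* Put $\zeta=\nabla z_\delta\cdot\nabla w_\varepsilon+\frac\kappa2|\nabla w_\varepsilon|^2$. For every $b\in A$, we have $\int b\nabla u(b)\cdot\nabla w_\varepsilon=\int fw_\varepsilon$. Expanding the squares therefore gives

$$J(b)+\kappa R_0(b)=\tfrac12\|u(b)-z_\delta-\kappa w_\varepsilon\|_b^2+\tfrac\kappa2\|b-\hat a-\zeta\|_2^2+\mathrm{const},$$

with a constant independent of $b$. Since $a$ is the minimizer and $s=\bar a-\hat a$, the quantity to be estimated is at most

$$C\Big(\|u(b)-z_\delta-\kappa w_\varepsilon\|_V+\sqrt\kappa\,\|b-\bar a\|_2+\sqrt\kappa\,\|s-\zeta\|_2\Big). \tag{4.2}$$

By Lemmas 3.1 and 3.2,

$$\|s-\zeta\|_2\le\|s-Xw_\varepsilon\|_2+\|z_\delta-\bar u\|_V\|\nabla w_\varepsilon\|_\infty+\kappa\|\nabla w_\varepsilon\|_4^2\lessapprox\varepsilon^\gamma.$$

Take $k=\theta q_\varepsilon+\kappa w_\varepsilon$ and $\theta'=\theta+\kappa\varepsilon^{-2}\le2\varepsilon^\eta$. The same lemmas give

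$$\|Lk\|_\infty\lessapprox\theta',\qquad\|Lk\|_2\lessapprox\theta'\varepsilon^\gamma,\qquad\|\nabla k\|_\infty\lessapprox\theta'\varepsilon.$$

By Lemma 2.1, $b=\bar a+KLk$ lies in $A$ for small $\varepsilon$, and

$$\|b-\bar a\|_2\lessapprox\varepsilon^\gamma,\qquad\|u(b)-\bar u-k\|_V\lessapprox\theta'^2\varepsilon^{1+\gamma}.$$

Insert this $b$ in (4.2), and use $(\kappa\varepsilon^{-2})^2\le\sqrt\kappa/\varepsilon$. □

We can now prove the main result.

**Theorem 4.2.** *Assume $(\mathbb C_1)$, let $R=R_m$ and $s$ be as in (2.1), and put*

$$\nu=\frac{r+2m}{r+4m+2}.$$

(a) *Suppose that $m=0$ or $r\le2$. Then, for $\kappa=\delta^{2-2\nu}$,*

$$\|a_{\kappa,\delta}-\bar a\|_{H^m}\le\delta^{\nu-o(1)}.$$

(b) *Assume $(\mathbb C_2)$ and $s\notin N$. Suppose either that $m=0$ and $r\ne2$, or that $m\ge1$, $r<2$, and $\bar u$ has only one critical point. Then, for every $\nu'>\nu$ and all sufficiently small $\delta$, there are data $z_\delta\in V$ with $\|z_\delta-\bar u\|_V\le\delta$ such that*

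$$\|a_{\kappa,\delta}-\bar a\|_{H^m}\ge\delta^{\nu'}\quad\text{for every }\kappa>0.$$

*Proof.* Write $a=a_{\kappa,\delta}$, and define $\varepsilon_0$ by $\delta=\varepsilon_0^{2m+1+\gamma}$. Then $\delta^\nu=\varepsilon_0^{m+\gamma}$ and $\delta^{2-2\nu}=\varepsilon_0^{2m+2}$.

(a) If $r\le2$, then (2.4) and (4.1) with $\varepsilon=\varepsilon_0$ give

$$\|U\|_V^2+\kappa\|e\|_{H^m}^2\lessapprox\delta^2+\delta\sqrt\kappa\,\|e\|_{H^m}+\delta\|U\|_V.$$

Hence $\|e\|_{H^m}\lessapprox\delta/\sqrt\kappa=\delta^\nu$.

If $m=0$, apply Lemma 4.1 with $\theta=0$ and $\varepsilon=\varepsilon_0^{1/(1+2\eta)}$. It gives $\|e\|_2\lessapprox\varepsilon_0^{\gamma/(1+2\eta)}$, and $\eta>0$ is arbitrary.

(b) Fix a small $\eta>0$. It suffices to find data for which $\|e\|_{H^m}\ge\varepsilon_0^{m+\gamma+C'\eta}$ for all $\kappa$. Here and below, $C'$ depends only on $m$ and $\gamma$. Put $\sigma=R(\bar a)-R(a)$, so that $\sigma\le-\int se$.

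*Step 1: Large parameters.* Let $\kappa\ge\kappa_1$, where $\kappa_1>0$ is fixed. For $b=\bar a-ts$ and small $t>0$,

$$R(b)=R(\bar a)-t\|s\|_2^2+O(t^2),\qquad J(b)=O(t^2+\delta^2).$$

Since $s\ne0$, comparison with a suitable such $b$ gives $\sigma\ge c(\kappa_1)>0$ for small $\delta$ and any admissible data. Thus $\|e\|_2$ is bounded away from zero. We may therefore assume below that $\kappa$ is smaller than any prescribed constant.

*Step 2: The case $r<2$.* Put

$$b_\varepsilon=\bar a+\varepsilon^{2m+2\eta}KLq_\varepsilon,\qquad\Gamma(\varepsilon)=\varepsilon^{2m+2\gamma+3\eta}.$$

By Lemmas 2.1 and 3.2, $b_\varepsilon\in A$ for small $\varepsilon$, and

$$-\int s(b_\varepsilon-\bar a)\gtrapprox\varepsilon^{-\eta}\Gamma(\varepsilon),$$

$$\|b_\varepsilon-\bar a\|_{H^m}^2+\varepsilon^{-2m-2}\|u(b_\varepsilon)-\bar u\|_V^2\lessapprox\varepsilon^\eta\Gamma(\varepsilon).$$

Hence, for all small $\varepsilon$,

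$$R(\bar a)-R(b_\varepsilon)\ge2\Gamma(\varepsilon),\qquad(1+2c_2)\|u(b_\varepsilon)-\bar u\|_V^2\le\varepsilon^{2m+2}\Gamma(\varepsilon). \tag{4.3}$$

Choose $z_\delta=u(b_{\varepsilon_0})$, which is admissible by (4.3). Given $\kappa$, let $\varepsilon=\max\{\varepsilon_0,\kappa^{1/(2m+2)}\}$. Then $J(b_\varepsilon)\le\kappa\Gamma(\varepsilon)$. Indeed, the left side vanishes if $\varepsilon=\varepsilon_0$, and otherwise the bound follows from (4.3). Comparison with $b_\varepsilon$, followed by (2.4), gives

$$\sigma\ge\Gamma(\varepsilon),\qquad\|U\|_V^2\le C\varepsilon^{2m+2}\sigma.$$

Now apply (4.1) at the scale $\ell=\varepsilon^{1-2\eta/(1-\gamma)}$:

$$\sigma\lessapprox\ell^{m+\gamma}\|e\|_{H^m}+\varepsilon^{m+\gamma+2\eta}\sqrt\sigma\le\ell^{m+\gamma}\|e\|_{H^m}+\varepsilon^{\eta/2}\sigma.$$

For small $\varepsilon$, the last term can be absorbed. Hence $\|e\|_{H^m}\gtrapprox\Gamma(\varepsilon)\ell^{-m-\gamma}$, and so

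$$\|e\|_{H^m}\ge\varepsilon^{m+\gamma+C'\eta}\ge\varepsilon_0^{m+\gamma+C'\eta}.$$

*Step 3: The case $m=0$ and $r>2$.* Choose $z_\delta=\bar u+\varepsilon_0^\eta q_{\varepsilon_0}$, which is admissible for small $\delta$. Write $(v,v')=\int\bar a\nabla v\cdot\nabla v'$. By (2.2), every $q\in C_c^\infty(\Omega)$ satisfies

$$|(U,q)|\le\|e\|_2\big(\|Xq\|_2+\|\nabla U\cdot\nabla q\|_2\big). \tag{4.4}$$

Suppose first that $\kappa\le\varepsilon_0^{2+4\eta}$, and put $\varepsilon=\varepsilon_0$. Lemma 4.1 with $\theta=\varepsilon^\eta$ and $z'=0$ gives

$$U=\varepsilon^\eta q_\varepsilon+\kappa w_\varepsilon+Z,\qquad\|Z\|_V\lessapprox\varepsilon^{1+\gamma+2\eta}.$$

By Lemmas 3.1 and 3.2, we have $\varepsilon^\eta(q_\varepsilon,q_\varepsilon)\gtrapprox\varepsilon^{2+2\gamma+\eta}$, whereas

$$\kappa|(w_\varepsilon,q_\varepsilon)|\le\kappa\|Lw_\varepsilon\|_2\|q_\varepsilon\|_2\lessapprox\varepsilon^{2+2\gamma+4\eta},\qquad|(Z,q_\varepsilon)|\lessapprox\varepsilon^{2+2\gamma+2\eta}.$$

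Thus $(U,q_\varepsilon)\gtrapprox\varepsilon^{2+2\gamma+\eta}$. Moreover,

$$\|\nabla U\cdot\nabla q_\varepsilon\|_2\le\|\varepsilon^\eta q_\varepsilon+Z\|_V\|\nabla q_\varepsilon\|_\infty+\kappa\|\nabla w_\varepsilon\|_\infty\|q_\varepsilon\|_V\lessapprox\varepsilon^{2+\gamma}.$$

Now (4.4) yields $\|e\|_2\gtrapprox\varepsilon_0^{\gamma+\eta}$.

Suppose next that $\kappa=\varepsilon^{2+4\eta}$ with $\varepsilon>\varepsilon_0$. Lemma 4.1 with $\theta=0$ and $z'=z_\delta-\bar u$ gives

$$U=\kappa w_\varepsilon+Z,\qquad\|Z\|_V\lessapprox\varepsilon^{1+\gamma}.$$

We test at the coarser scale $\ell=\varepsilon^{1-5\eta/(\gamma-1)}$. Since $\|w-w_\varepsilon\|_2\|Lq_\ell\|_2\lessapprox\varepsilon^\gamma\ell^\gamma$, Lemma 3.2 gives $(w_\varepsilon,q_\ell)\gtrapprox\ell^{2\gamma}$. On the other hand,

$$|(Z,q_\ell)|\lessapprox(\varepsilon\ell)^{1+\gamma}=\varepsilon^\eta\kappa\,\ell^{2\gamma}.$$

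Hence $(U,q_\ell)\gtrapprox\kappa\ell^{2\gamma}$. Finally,

$$\|\nabla U\cdot\nabla q_\ell\|_2\lessapprox\kappa\varepsilon^{-1}\ell^{1+\gamma}+\varepsilon^{1+\gamma}\ell\le2\ell^{2+\gamma}.$$

By (4.4), $\|e\|_2\gtrapprox\kappa\ell^{\gamma-2}$. Therefore $\|e\|_2\ge\varepsilon^{\gamma+C'\eta}\ge\varepsilon_0^{\gamma+C'\eta}$ for small $\varepsilon$, which completes the proof. □

**Remark 4.1.** Let $\bar a\equiv1$ and $R=R_0$, with a constant $\hat a\ne1$. For $f\equiv1$ on an ellipse or ellipsoid with semiaxes $\ell_1\le\dots\le\ell_d$, the state is a multiple of $1-\sum_ix_i^2/\ell_i^2$. Then $r=\sum_i(\ell_1/\ell_i)^2$, and $s\notin N$ by (3.4). So every number in $(1/3,3/5]\setminus\{1/2\}$ occurs as an exact exponent.

For an example with a saddle, take

$$\bar u=1+x_1^2-x_1^4-2x_2^2,\qquad\Omega=\{\bar u>0\}\subset\mathbb R^2,\qquad f=2+12x_1^2.$$

There are two maxima and one saddle, $(\mathbb C_2)$ holds, and $r=1$. The exact exponent is $1/3$. Hence the Bregman exponent $2/3$, which Theorem 4.1 guarantees without any assumption on the critical points, cannot be raised in that generality.

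## 5. CONCLUDING REMARKS

For smooth data satisfying $(\mathbb C_1)$ and $(\mathbb C_2)$, the generic validity of the source condition is decided by the shape of the state at its critical points. The same geometric quantity gives the convergence exponent of the $L^2$-regularized ELS method, which can lie on either side of the classical value $1/2$.

The estimates determine exponents and leave possible logarithmic factors open. We have not proved a lower bound on the reconstruction error when $r=2$, and we do not claim that Theorem 4.1(b) is sharp for total variation. Discontinuous true coefficients, sources that change sign, and noise measured only in $L^2$ are not covered.
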